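# Structured Prediction with Tangent Cone Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the output space a convex loss must know in order to train linear and kernel models for structured prediction. We consider zero-one encodings, and problems on which a linear model of norm $B$ has small structured hinge loss. The answer is given by the tangent cones of the marginal polytope.

These cones are sufficient. Projecting onto the tangent cone at the observed label, truncated to the unit cube, gives a smooth, convex and consistent loss that learns from $O(B^2)$ examples. They are also necessary. Every convex surrogate either contains affine copies of the structured perceptron loss with bounded distortion, or needs $\exp(\Omega(B))$ examples, with any kernel, to improve noticeably on the surrogate risk of a constant.

For losses with polynomially bounded dimension and numerical parameters, we deduce unconditional trade-offs on problems with $B=\mathrm{poly}(k)$. For pairwise models on $k$ binary variables, every convex loss whose sublevel sets are approximated by linear programs of size $2^{o(k)}$ needs exponentially many examples. For matchings on $k$ nodes, so does every Fenchel-Young loss built on a single polytope of extension complexity $2^{o(k)}$. In contrast, label-dependent sets of extension complexity $O(k^3)$ learn matchings from polynomially many examples.

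## 1 Introduction

In structured prediction, the output is a combinatorial object such as a matching, a tree or a joint labeling of many variables. Training usually minimizes a convex surrogate loss, whose cost depends on how much it knows about the output space. The squared loss knows nothing about it [6]. The structured perceptron and hinge losses optimize over all of it [4, 5].

Blondel [1] connected these extremes, using losses defined by a projection onto a convex set $\mathcal C$ that contains the marginal polytope $\mathcal M$. All these losses are consistent, and both the bounds and the experiments of [1] favor small sets. This suggests a trade-off between computation and statistics, but upper bounds cannot establish one. A better kernel, another encoding or a different convex loss might recover what a cheap set loses. Two questions remain. Which structural information does a convex loss need during training? How compactly can it be described?

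We answer both questions for linear and kernel models, with zero-one encodings, on soft-margin problems. Our contributions are the following.

- We let the projection set depend on the label. The resulting **tangent cone loss** has the calibration guarantee of the marginal polytope, and the same $O(B^2)$ sample complexity. Its guaranteed noise tolerance is smaller by a factor equal to the encoding dimension (§3).
- We prove a **converse for all convex surrogates and all kernels**. A loss with subexponential sample complexity must contain the perceptron loss, whose zero sets are the polars of the tangent cones (§5).
- We show that the smallest **linear programming size** of such a loss is the largest extension complexity of a tangent cone, up to an additive term linear in the encoding dimension. For losses with polynomially bounded parameters, this gives exponential trade-offs for pairwise models. For matchings, it is exponentially more compact to use one projection set per label than a single set (§6).

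The lower bounds use a small amount of label noise, and they do not cover learned features. For general losses they concern the surrogate risk. For the strongly convex projection losses of [1], we also bound the decoded error.

**Notation.** The output space $\mathcal Y$ has at least two elements and an injective encoding $\varphi:\mathcal Y\to\{0,1\}^p$. We write $\mathcal M=\operatorname{conv}\varphi(\mathcal Y)$ and $\sigma_y=2\varphi(y)-\mathbf 1$, so that
$$\langle\sigma_y,\varphi(y)-\varphi(y')\rangle=\|\varphi(y)-\varphi(y')\|_1 .$$
We call this quantity the Hamming loss. Inputs lie in the unit ball $\mathcal X$ of $\ell_2$. The Euclidean projection onto $\mathcal C$ is $P_{\mathcal C}$, and $h_{\mathcal C}(\theta)=\sup_{u\in\mathcal C}\langle\theta,u\rangle$.

## 2 Background and related work

**Surrogate losses.** A convex surrogate of dimension $q$ is a function $S:\mathbb R^q\times\mathcal Y\to[0,\infty)$ that is convex in its first argument. The risk of a model $g$ is $\mathcal S(g)=\mathbb E\,S(g(X),Y)$, and $\delta\mathcal S(g)$ is its excess over the Bayes risk. We write $\mathcal S(\theta)$ for the risk of the constant model $\theta$. The perceptron and hinge losses are
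$$S_{\rm SP}(z,y)=\max_{y'}\langle z,\varphi(y')-\varphi(y)\rangle,\qquad H(z,y)=S_{\rm SP}(z-\sigma_y,y).$$
The class $\mathcal P(B,\varepsilon)$ of **soft-margin problems** consists of the distributions for which some linear map $W$ satisfies $\|W\|_F\le B$ and $\mathbb E\,H(WX,Y)\le\varepsilon$. Maximum a-posteriori (MAP) decoding of $WX$ then has Hamming risk at most $\varepsilon$.

**Projection-based losses.** Given an encoding $\psi$ and a convex function $\Omega$, the Fenchel-Young loss [2] is $\Omega^*(\theta)+\Omega(\psi(y))-\langle\theta,\psi(y)\rangle$. The losses $S^\Psi_{\mathcal C}$ of [1] take $\psi=\varphi$ and let $\Omega$ be the restriction of a regularizer $\Psi$ to a closed convex set $\mathcal C\supseteq\mathcal M$. In the Euclidean case,
$$S_{\mathcal C}(\theta,y)=\max_{a\in\mathcal C-\varphi(y)}\Big\{\langle\theta-\varphi(y),a\rangle-\tfrac12\|a\|_2^2\Big\}=\tfrac12\|\theta-\varphi(y)\|_2^2-\tfrac12\operatorname{dist}(\theta,\mathcal C)^2. \tag{1}$$
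The choice $\mathcal C=\mathcal M$ is the SparseMAP loss [3]. Calibration of general structured surrogates is studied in [7].

**Cheaper training.** Relaxed inference can prevent learning with a given linear model [8], although relaxations are often tight after training [9]. Comparing the observed label only with its neighbors works under additional assumptions [10, 11]. Projections onto the normal cone at the observed solution appear in decision-focused learning [12], and label-dependent sets appear in the restricted max-margin loss [13]. Our loss combines these last two ideas with (1).

**Lower bounds.** The closest result is that of Daniely, Linial and Shalev-Shwartz [14]. They bound the approximation ratio of kernel methods for binary classification with a margin, for any convex margin loss. We borrow their strategy of reducing kernels to polynomials and controlling the polynomials with rare noise. Their bound applies to all losses alike, whereas ours distinguishes between losses by their geometry. Trade-offs between relaxations and sample size were proposed for denoising in [15].

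**Extension complexity.** For a polyhedron $Q$, let $\operatorname{xc}(Q)$ be the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Equations are free. We use two classical facts.

- **(Y)** The matrix of slacks of valid inequalities for $Q$ at points of $Q$ has nonnegative rank at most $\operatorname{xc}(Q)+1$ [19].
- **(M)** If $Q\ne\emptyset$, then $\{\theta:h_Q(\theta)\le t\}$ has extension complexity at most $\operatorname{xc}(Q)+1$ [20]. Applying this to $Q\times\{-1\}$ gives the same bound for the epigraph of $h_Q$.

## 3 Structured prediction with tangent cone oracles

**Label-dependent sets.** The tangent and normal cones of $\mathcal M$ at $y$ are the polar pair
$$\mathcal T_y=\operatorname{cone}(\mathcal M-\varphi(y)),\qquad \mathcal N_y=\{z:S_{\rm SP}(z,y)=0\}.$$
We define
$$\mathcal C_y=[0,1]^p\cap(\varphi(y)+\mathcal T_y),\qquad S_{\tan}(\theta,y)=S_{\mathcal C_y}(\theta,y).$$
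Apart from the cube, $\mathcal C_y$ keeps only those constraints of $\mathcal M$ that are tight at the observed label. The next two propositions, proved in §A.1, show that little is lost by dropping the others.

> **Proposition 1 (Comparison with the marginal polytope).** The loss $S_{\tan}(\cdot,y)$ is convex and $1$-smooth, with gradient $P_{\mathcal C_y}(\theta)-\varphi(y)$. Moreover,
> $$S_{\mathcal M}\le S_{\tan}\le p\,S_{\mathcal M}\le p\,H,$$
> and the first inequality is an equality when $\theta\in\mathcal M$.

**Guarantees.** Consider a target loss $L(\hat y,y)=\langle\varphi(\hat y),V\varphi(y)+b\rangle+c(y)$, with excess risk $\delta\mathcal L$. Let $\hat y_L(u)\in\arg\min_y\langle\varphi(y),Vu+b\rangle$ be the calibrated decoder of [1].

> **Proposition 2 (Consistency and sample complexity).**
>
> (a) For every distribution and every model $g$,
> $$\delta\mathcal L(\hat y_L\circ P_{\mathcal M}\circ g)^2\le 8\max_y\|V^\top\varphi(y)\|_2^2\;\delta\mathcal S_{\tan}(g).$$
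>
> (b) On any problem in $\mathcal P(B,\varepsilon)$, run stochastic gradient descent over linear models on $n$ examples, from $0$ and with step size $1/2$. The averaged iterate $\bar W$ satisfies
> $$\mathbb E\,\mathcal S_{\tan}(\bar W)\le 2p\varepsilon+2B^2/n.$$
>
> (c) For every $g$, decoding $g(x)$ to the nearest vertex of $\mathcal M$ has Hamming risk at most $8\,\mathcal S_{\tan}(g)$.

Training uses only projections onto the sets $\mathcal C_y$. The decoder in (c) is one MAP call, with scores $g(x)-\frac12\mathbf 1$.

## 4 Examples of tangent cones and corresponding projections

**Probability simplex, unit cube and Birkhoff polytope.** Each is the intersection of the cube with an affine subspace. Hence $\mathcal C_y=\mathcal M$, and we recover the losses of [1].

**Knapsack polytope.** For sets of cardinality between $l$ and $u$, a cardinality constraint is kept only if the label attains it. When $l<|y|<u$, the projection is coordinate-wise clipping.

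**Matroid bases.** For spanning trees, or the bases of any matroid, $\mathcal T_y$ is generated by the single exchanges feasible at $y$. Hence $\operatorname{xc}(\mathcal T_y)\le p^2$.

**Matching polytope.** Let $\mathcal Y$ be the matchings of the complete graph $K_k$, encoded by their edges. Rothvoss [23] proved that $\operatorname{xc}(\mathcal M)=2^{\Omega(k)}$. However, Ventura and Eisenbrand [21] showed that the tangent cones at vertices of the perfect matching polytope have cubic extension complexity; see also [22, Corollary 8].

Our $\mathcal M$ is a coordinate projection of the perfect matching polytope of $K_{2k}$, and linear maps send tangent cones onto tangent cones. Therefore $\operatorname{xc}(\mathcal C_y)=O(k^3)$.

## 5 Sample complexity analysis of convex losses

We now show that no convex surrogate can do with less information than the tangent cones.

**Kernel models.** A kernel model for $n$ examples consists of a function $K:\mathcal X^2\to\mathbb R$ and features $f_1,\dots,f_n:\mathcal X\to\mathbb R$. These may depend on everything except the distribution and the sample. Given the training inputs $x_1,\dots,x_n$, the learner may return any element of
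$$\mathcal G_n=\Big\{b_0+\sum_{i=1}^n a_iK(x_i,\cdot)+\sum_{i=1}^n b_if_i\;:\;a_i,b_i\in\mathbb R^q\Big\}.$$
There is no restriction on norms, regularization or optimization.

**Sample complexity.** A *two-label problem* in $\mathcal P(B,\varepsilon)$ is a finitely supported one whose label distribution is within total variation $\varepsilon$ of $\frac23\delta_y+\frac13\delta_{y'}$, for some $y\ne y'$. On such a problem, every constant prediction errs with probability at least $1/3-\varepsilon$.

Let $n_S(B,\varepsilon)$ be the least $n\ge1$ for which some kernel model has the following property. On every two-label problem in $\mathcal P(B,\varepsilon)$, with probability at least $1/2$,
$$\inf_{g\in\mathcal G_n}\mathcal S(g)<\inf_{\theta}\mathcal S(\theta)-\varepsilon .$$
We call $S$ **efficient** if $\liminf_{B\to\infty}B^{-1}\log n_S(B,\varepsilon)=0$ for some $\varepsilon\in(0,1/10]$. This is a weak requirement. The tangent cone loss meets it, since (§A.1)
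$$n_{S_{\tan}}(B,\varepsilon)\le\lceil400B^2\rceil\qquad\text{for }\varepsilon\le 1/(400p). \tag{2}$$

**Range.** Our bounds depend on the numerical scale of $S$. For $y\neq y'$, let
$$v_{yy'}=\inf_\theta\ \tfrac23S(\theta,y)+\tfrac13S(\theta,y').$$
We say that $S$ has *range* $\Delta\ge1$ at accuracy $\varepsilon$ if each of these infima is attained up to $\varepsilon/2$ by some $\theta$ with $\max_{y''}S(\theta,y'')\le\Delta$.

Every convex surrogate has a finite range. Euclidean projection losses have range $p$, by taking $\theta=\frac23\varphi(y)+\frac13\varphi(y')$. Hinge losses relaxed to a set between $\mathcal M$ and the cube have range $2p$, by taking $\theta=\sigma_y$.

**Containing the perceptron loss.** We say that $S$ *contains the perceptron loss* with distortion $\Lambda$ on radius $r$ if some affine map $A:\mathbb R^p\to\mathbb R^q$ satisfies
$$\frac{S_{\rm SP}(z,y)}{\Lambda}-\Lambda\;\le\; S(A(z),y)\;\le\;\Lambda\, S_{\rm SP}(z,y)+\Lambda\qquad\forall y,\ \forall\|z\|_\infty\le r. \tag{3}$$
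Our main result, proved in §A.2, is that this property cannot be avoided.

> **Proposition 3 (Efficient losses contain the perceptron loss).** There is an absolute constant $c\ge2$ with the following property. Let $\varepsilon\in(0,1/10]$, let $r\geq1$ be an integer, and let $S$ be a convex surrogate of dimension $q$ with range $\Delta$ at accuracy $\varepsilon$. Set
> $$\Lambda=(pq\Delta/\varepsilon)^c,\qquad\kappa=(r\Lambda)^c .$$
> Suppose that $S$ does not contain the perceptron loss with distortion $\Lambda$ on radius $r$. Let $B\ge\kappa^2$ and $n\le e^{B/\kappa}$. Then, for every kernel model, there is a two-label problem in $\mathcal P(B,\varepsilon)$ on which, with probability at least $4/5$,
> $$\inf_{g\in\mathcal G_n}\mathcal S(g)\ge\inf_\theta\mathcal S(\theta)-\varepsilon. \tag{4}$$
> In particular, $n_S(B,\varepsilon)>e^{B/\kappa}$.

The distortion does not depend on $r$. An efficient loss therefore satisfies (3) on every radius with the same $\Lambda$.

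**From surrogate risk to prediction error.** Under (4), a constant is an $\varepsilon$-minimizer of the surrogate risk. Minimizing to that accuracy thus guarantees no error below $1/3-\varepsilon$, whatever the decoder. For the losses of [1], all near-minimizers fail (§A.3).

> **Proposition 4 (Failure after decoding).** Let $S=S^\Psi_{\mathcal C}$, where $\Psi$ is $\frac1\beta$-strongly convex on $\mathcal C$ for $\|\cdot\|_2$ and $\beta\ge1$. Let $\varepsilon\le10^{-5}/\beta$, and suppose that (4) holds on a two-label problem in $\mathcal P(B,\varepsilon)$. Then every $g\in\mathcal G_n$ with $\mathcal S(g)\le\inf_\theta\mathcal S(\theta)+\varepsilon$ errs with probability at least $0.3$, after projection and decoding calibrated for the Hamming loss.

**Choosing the projection sets.** For full-dimensional polytopes, we obtain an exact criterion (§A.4).

> **Proposition 5 (Efficient projection sets).** Let $\mathcal M$ be full-dimensional, and let $S(\theta,y)=S_{\mathcal D_y}(\theta,y)$ for closed convex sets $\mathcal D_y\supseteq\mathcal M$. If $S$ is efficient, then $\mathcal D_y\subseteq\varphi(y)+\mathcal T_y$ for every $y$. The converse holds when the sets lie in $[0,1]^p$. In particular, a single set $\mathcal C$ gives an efficient loss $S_{\mathcal C}$ if and only if $\mathcal C=\mathcal M$.

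## 6 Trade-offs between size and sample complexity

**Size of a loss.** We say that $S$ has *LP size* at most $s$, with *gap* $\Delta\ge1$, if for every $y$ and every $t\ge\Delta$ there is a polyhedron $Q$ with $\operatorname{xc}(Q)\le s$ and
$$\{S(\cdot,y)\le t\}\subseteq Q\subseteq\{S(\cdot,y)\le\Delta t\}.$$
The loss itself need not be polyhedral. The squared loss has LP size at most $2p$ with gap $p$.

More generally, suppose that $S(\cdot,y)$ is within $\Delta\ge3$ of the support function of a polytope $Q_y$. By (M), $S$ has LP size at most $\max_y\operatorname{xc}(Q_y)+1$ with gap $\Delta$. This covers $S_{\tan}$, hinge losses based on LP relaxations, and Fenchel-Young losses with a bounded regularizer on a polytope.

The three results of this section are proved in §A.5.

> **Proposition 6 (Optimal size).** Let $s^\star=\max_y\operatorname{xc}(\mathcal T_y)$. Every efficient convex surrogate has LP size at least $s^\star-2p-1$, whatever the gap. The loss $S_{\tan}$ is efficient and has LP size at most $s^\star+2p+1$.

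This result fixes the output space and lets $B$ grow. The next two are uniform in the output space. In both, $c_1>0$ and $c_2$ are absolute constants and $\varepsilon\in(0,1/10]$. The conclusion is
$$n_S(B,\varepsilon)>e^{B/\kappa}\quad\text{for all }B\ge\kappa^2,\qquad\text{where }\kappa=(kq\Delta/\varepsilon)^{c_2}. \tag{5}$$
When $q$, $\Delta$ and $1/\varepsilon$ are polynomial in $k$, this means more than $e^k$ examples for some $B=\mathrm{poly}(k)$. If also $\varepsilon\le1/(400p)$, the tangent cone loss needs only $\mathrm{poly}(k)$ examples on the same class, by (2).

**Pairwise models.** Let $\mathcal Y=\{0,1\}^k$ and $\varphi(y)=(y_iy_j)_{i\le j}$. This is the usual setting for training with the local polytope and its tightenings.

> **Proposition 7 (No small loss for pairwise models).** For large $k$, every convex surrogate of dimension $q$, with range and gap $\Delta$ and LP size at most $2^{c_1k}$, satisfies (5).
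>
> For every fixed $j$ and all $k\ge k_0(j)$, the same holds when the sets $Q$ are affine images of spectrahedra defined by matrices of order at most $k^j$.

**Matchings.** Here the sets $\mathcal C_y$ have extension complexity $O(k^3)$. No single small set can replace them, even with a different encoding.

> **Proposition 8 (No small single set for matchings).** Let $\mathcal Y$ be the matchings of $K_k$, with $k$ even and large. Let $S$ be a Fenchel-Young loss of range $\Delta$, with any encoding $\psi:\mathcal Y\to\mathbb R^q$. Suppose that $\mathcal C=\operatorname{dom}\Omega$ is a polytope containing $\psi(\mathcal Y)$, that $0\le\Omega\le\Delta$ on $\mathcal C$, and that $\operatorname{xc}(\mathcal C)\le2^{c_1k}$. Then $S$ satisfies (5).

## 7 Conclusion

For kernel models on soft-margin problems, the structure that a convex loss needs during training is the tangent cone at the observed label. This turns the trade-off suggested in [1] into unconditional lower bounds. It also shows that a projection set shared by all labels can be exponentially larger than necessary. We do not know the corresponding characterization for exactly separable problems.

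# Appendix

## A Proofs

### A.1 The tangent cone loss (Propositions 1 and 2)

**Comparison.** Up to an affine term, $S_{\mathcal C}(\cdot,y)$ is the conjugate of $\frac12\|\cdot\|_2^2$ restricted to $\mathcal C$. This gives convexity, smoothness and the gradient. Since $\mathcal M\subseteq\mathcal C_y$, (1) gives $S_{\mathcal M}\le S_{\tan}$, with equality on $\mathcal M$.

Let $a\in\mathcal C_y-\varphi(y)$, and write $a=\sum_{y'\ne y}\lambda_{y'}(\varphi(y')-\varphi(y))$ with $\lambda\ge0$. Then $\sum\lambda_{y'}\le-\langle\sigma_y,a\rangle\le p$, so $a/p\in\mathcal M-\varphi(y)$. Hence
$$\langle\theta-\varphi(y),a\rangle-\tfrac12\|a\|_2^2\le p\Big(\langle\theta-\varphi(y),a/p\rangle-\tfrac12\|a/p\|_2^2\Big)\le p\,S_{\mathcal M}(\theta,y).$$
Dropping the quadratic term in (1) gives $S_{\mathcal M}(\theta,y)\le S_{\rm SP}(\theta-\varphi(y),y)\le H(\theta,y)$. This proves Proposition 1.

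**Calibration.** The conditional mean $\mathbb E[\varphi(Y)\mid X]$ lies in $\mathcal M$ and minimizes the conditional risk of $S_{\mathcal M}$. By Proposition 1, the two losses have the same Bayes risk, and $\delta\mathcal S_{\mathcal M}\le\delta\mathcal S_{\tan}$. Inequality (a) with $\delta\mathcal S_{\mathcal M}$ on the right is [1, Proposition 5], so (a) follows.

**Gradient descent.** Let $W$ witness membership in $\mathcal P(B,\varepsilon)$. Let $S_t$ and $S_t^*$ be the losses of $W_t$ and $W$ on example $t$. The loss is nonnegative and $1$-smooth, so its gradient at $W_t$ has squared norm at most $2S_t$. By convexity,
$$\|W_{t+1}-W\|_F^2\le\|W_t-W\|_F^2-(S_t-S_t^*)+S_t/2 .$$
Summing gives $\sum S_t\le2\sum S_t^*+2B^2$. Since $\mathbb ES_t^*\le p\varepsilon$, Jensen's inequality gives (b).

**Decoding.** Let $\varphi(\hat y)$ be a vertex nearest to $\theta$, and let $a=\varphi(\hat y)-\varphi(y)$. Then $\langle\theta-\varphi(y),a\rangle\ge\frac12\|a\|_2^2$. Using $a/2$ in (1) gives $S_{\mathcal M}(\theta,y)\ge\|a\|_1/8$, which proves (c).

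For (2), part (b) and Markov's inequality give $\mathcal S_{\tan}(\bar W)\le0.02$ with probability at least $1/2$. By (c), every constant has risk at least $(1/3-\varepsilon)/8>0.02+\varepsilon$. ∎

### A.2 Efficient losses contain the perceptron loss (Proposition 3)

We first find two labels on which no affine map of controlled loss beats a constant. We then pass from affine maps to polynomials, and from polynomials to kernel models.

#### A.2.1 Background

Let $\Phi(\theta)=\max_yS(\theta,y)$. Translating $\theta$ affects neither the hypothesis nor the conclusion, so we assume $\Phi(0)\le\Delta$. In particular, $v_{yy'}\le\Delta$. Set
$$\tau=\frac{\varepsilon}{20\Delta},\qquad\Lambda_0=\frac\Delta\tau,\qquad R=3r,\qquad\omega(z,y)=p+S_{\rm SP}(z,y).$$
We have $\max(1,H)\le\omega\le p(1+\|z\|_\infty)$, and $\omega$ is $p$-Lipschitz in $z$ for $\|\cdot\|_\infty$.

Call an affine map $A$ *tame* if $S(A(z),y)\le4\Lambda_0\,\omega(z,y)$ for all $y$ and all $\|z\|_\infty\le R$. Tame maps form a convex set. For any map $F:\mathbb R^p\to\mathbb R^q$, let
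$$\mathcal R_{yy'}(F)=\tfrac23S(F(\sigma_y),y)+\tfrac13S(F(\sigma_{y'}),y').$$

We use the Minkowski–Radon inclusion: a polytope $\mathcal K$ of dimension at most $D$, with centroid $\bar\theta$, satisfies
$$-(\mathcal K-\bar\theta)\subseteq D(\mathcal K-\bar\theta). \tag{6}$$

#### A.2.2 Technical lemmas

For a finite set $E\subset\mathbb R^q$, let $\|a\|_E\in[0,\infty]$ be the supremum of $|\ell(a)|$ over linear forms $\ell$ with $|\ell|\le1$ on $E$. The first lemma replaces any Lipschitz assumption on $S$.

> **Lemma 1 (Absorbing errors).** Suppose $\Phi\le\Gamma$ on $E$, where $\Gamma\ge\Delta$. For every $\delta>0$, there is an affine map $J:\mathbb R^q\to\mathbb R^q$ such that $\|\theta'-\theta\|_E\le\delta$ implies
> $$S(J(\theta'),y)\le S(\theta,y)+(q+1)\delta\,\Gamma\qquad\text{for all }y.$$

**Proof.** Let $\mathcal K=\operatorname{conv}(E\cup\{0\})$, with centroid $\bar\theta$. Then $\Phi\le\Gamma$ on $\mathcal K$. The unit ball of $\|\cdot\|_E$ is $\operatorname{conv}(E\cup-E)$, which lies in $\mathcal K-\mathcal K\subseteq(q+1)(\mathcal K-\bar\theta)$ by (6).

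With $\delta'=(q+1)\delta$, we get $\theta'+\delta'\bar\theta\in\theta+\delta'\mathcal K$. Take $J(\theta')=(\theta'+\delta'\bar\theta)/(1+\delta')$, and use convexity and $S\ge0$. ∎

The second lemma uses a damping argument in the style of Paturi [18].

> **Lemma 2 (Discrete Bernstein inequality).** Let $m\ge1$ and $T\ge18m$ be integers. If a polynomial $f$ of degree at most $m$ satisfies $|f(t)|\le1$ at all integers with $1\le|t|\le T$, then $|f(1)-f(0)|\le20m/T$.

**Proof.** Let $w(t)=f(t)(1-t^2/T^2)^{2m}$, $w^*=\max_{|t|\le T}|w|$ and $f^*=\max_{|t|\le T/2}|f|$. Chebyshev's growth bound gives $|f|\le4^mf^*$ on $[-T,T]$. For $0.8T\le|t|\le T$, it follows that
$$|w(t)|\le(4\cdot0.36^2)^mf^*\le0.75^{2m}f^*\le\max_{|t'|\le T/2}|w(t')| .$$
So $w^*$ is attained in $I=[-0.8T,0.8T]$.

Since $\deg w\le5m$, Bernstein's inequality gives $|w'|\le9mw^*/T$ on $I$. Every point of $I$ is within distance $1$ of a nonzero integer of $I$. Hence $w^*\le1+w^*/2$, that is, $w^*\le2$. Finally,
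$$|f(1)-f(0)|\le|w(1)-w(0)|+|f(1)-w(1)|\le18m/T+2m/T^2. \qquad∎$$

#### A.2.3 Two labels that defeat affine maps

> **Lemma 3 (A hard pair).** Under the hypothesis of Proposition 3, there are $y_1\ne y_2$ such that every tame map $A$ has $\mathcal R_{y_1y_2}(A)>v_{y_1y_2}-\tau$.

**Proof.** Suppose instead that each ordered pair has a tame map $A_{yy'}$ with $\mathcal R_{yy'}(A_{yy'})\le v_{yy'}-\tau$. Let $\bar A$ be the centroid of their convex hull, in the space of affine maps, which has dimension $D=q(p+1)$. We show that $\bar A$ satisfies (3).

Let $\Gamma=4p\Lambda_0$. Every tame map, including $\bar A$, satisfies the upper bound in (3) on radius $R$ with $\Gamma$ in place of $\Lambda$.

For the lower bound, fix $y$ and $\|z\|_\infty\le r$ with $S_{\rm SP}(z,y)>0$. Let $y'$ attain
$$t=\max_{y'\ne y}\frac{\langle z,\varphi(y')-\varphi(y)\rangle}{\|\varphi(y')-\varphi(y)\|_1}\in\big[S_{\rm SP}(z,y)/p,\ r\big].$$
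Then $w=z+t\sigma_y$ lies in $\mathcal N_y\cap\mathcal N_{y'}$.

Let $e=(\sigma_y-\sigma_{y'})/2$. Each coordinate of $\sigma_y-e$ is zero or equal to that of $\sigma_y$, so $\sigma_y-e\in\mathcal N_y$. Thus $w+t\sigma_y$ and $w+t(\sigma_y-e)$ lie in $\mathcal N_y$. Like $w$, they have sup-norm at most $R$.

Write $A=A_{yy'}$, with linear part $A_0$. By (6), $(D+1)\bar A=A+DA'$ for some tame $A'$. Consider the convex combination
$$\eta=\frac{(D+1)\bar A(z)+A\big(w+t(\sigma_y-e)\big)+D\,A'(w+t\sigma_y)}{2(D+1)}=\bar A(w)-\frac{t\,A_0e}{2(D+1)},$$
where the second expression follows from $z=w-t\sigma_y$. By the first expression, $S(\eta,y)\le S(\bar A(z),y)+\Gamma$. We also have $S(\bar A(w),y')\le\Gamma$.

Set $\delta=4(D+1)/t$. Since $A(\sigma_y)-A(\sigma_{y'})=2A_0e$, we can write one point in two ways:
$$\theta=\frac{A(\sigma_y)+\delta\eta}{1+\delta}=\frac{A(\sigma_{y'})+\delta\bar A(w)}{1+\delta}.$$
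Bound $S(\theta,y)$ using the first form and $S(\theta,y')$ using the second. This gives
$$v_{yy'}\le\mathcal R_{yy'}(A)+\delta\big(S(\bar A(z),y)+\Gamma\big).$$
Therefore
$$S(\bar A(z),y)\ge\frac\tau\delta-\Gamma\ge\frac{\tau\,S_{\rm SP}(z,y)}{4p(D+1)}-\Gamma .$$
The last bound is trivial when $S_{\rm SP}(z,y)=0$. So (3) holds with distortion $\max(\Gamma,4p(D+1)/\tau)$, which is at most $\Lambda$ when $c$ is large. This contradicts the hypothesis. ∎

From now on, $v=v_{y_1y_2}$ and $\mathcal R=\mathcal R_{y_1y_2}$.

#### A.2.4 From affine maps to polynomials

Fix an integer $m\ge1$, and set
$$a=\lceil120(q+1)p\Lambda_0R/\tau\rceil,\qquad T=am,\qquad Z=\{z\in\mathbb Z^p:\|z\|_\infty\le RT\}.$$

> **Lemma 4 (A hard measure for polynomials).** There is a nonnegative measure $\nu'$ on $Z\times\mathcal Y$, of mass at most $\tau$ and with $\int H\,d\nu'\le\tau$, such that $\nu=\frac23\delta_{(\sigma_{y_1},y_1)}+\frac13\delta_{(\sigma_{y_2},y_2)}+\nu'$ satisfies
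> $$\int S(P(z),y)\,d\nu\ge v-2\tau$$
> for every polynomial map $P:\mathbb R^p\to\mathbb R^q$ of degree at most $m$.

**Proof.** We first show that every such $P$ satisfies
$$\mathcal R(P)+\tau\max_{(z,y)\in Z\times\mathcal Y}\frac{S(P(z),y)}{\omega(z,y)}\ge v-2\tau. \tag{7}$$
If the maximum exceeds $\Lambda_0$, this holds because $\tau\Lambda_0=\Delta\ge v$.

Otherwise, let $E=\{P(z)/(1+\|z\|_\infty):z\in Z\}$. By convexity, $\Phi\le p\Lambda_0+\Delta\le2p\Lambda_0$ on $E$. Take a linear form $\ell$ with $|\ell|\le1$ on $E$, and an integer point $z$ with $\|z\|_\infty\le R$. The polynomial $t\mapsto\ell(P(tz)-P(0))/t$ is at most $3R$ in absolute value at the integers with $1\le|t|\le T$. By Lemma 2,
$$\|P(z)-P(0)-P'(0)z\|_E\le60R/a .$$

Lemma 1 now gives an affine map $A(z)=J(P(0)+P'(0)z)$ such that, at all these integer points,
$$S(A(z),y)\le S(P(z),y)+\tau\le2\Lambda_0\,\omega(z,y).$$
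Every point of $[-R,R]^p$ is a convex combination of integer points of this box at sup-distance at most $1$. At these points $\omega$ is at most twice as large, because it is $p$-Lipschitz and at least $p$. Hence $A$ is tame. Lemma 3 gives $\mathcal R(P)\ge\mathcal R(A)-\tau>v-2\tau$, which proves (7).

Replace the maximum in (7) by an expectation under a distribution $\pi$ on the finite set $Z\times\mathcal Y$. The resulting expression is convex in $P$ and linear in $\pi$. By the minimax theorem, a single $\pi$ gives the bound for all $P$. Take $\nu'=\tau\pi/\omega$. ∎

#### A.2.5 From polynomials to arbitrary function spaces

We hide $z$ in the input using Sherstov's pattern matrices [16]. Let $d\ge2RT$ be even. Inputs are $x=\xi/\sqrt{2pd}$ with $\xi\in\{\pm1\}^{p\times d\times2}$, and $\mu$ is the uniform distribution on them. A pattern $U\in\{1,2\}^{p\times d}$ selects one bit from each pair and defines the linear map
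$$(W_Ux)_i=\frac12\sum_{j=1}^d\xi_{i,j,U_{ij}},\qquad\|W_U\|_F=pd/\sqrt2 .$$

For $z\in Z$, let $\mu_{U,z}$ be $\mu$ conditioned on $W_Ux=z$. We have $2^{-d}\binom d{d/2+t}\ge e^{-4t^2/d}/(d+1)$ for integers $|t|\le d/2$. So the density of $\mu_{U,z}$ with respect to $\mu$ is at most
$$G=(d+1)^p\exp(4pR^2T^2/d).$$

Define a measure on input-label pairs by
$$\nu_U=\int\mu_{U,z}\otimes\delta_y\;d\nu(z,y)+\zeta\,\mu\otimes\operatorname{Unif}(\mathcal Y),\qquad\zeta=\frac\tau{pd},$$
and let $\rho_U$ be its normalization. The mass of $\nu_U$ lies in $[1,1+2\tau]$. Since $H(\sigma_y,y)=0$ and $H(W_Ux,y)\le pd$, we have $\int H(W_Ux,y)\,d\nu_U\le2\tau$. Thus $\rho_U$ is a two-label problem in $\mathcal P(pd,\varepsilon)$.

> **Lemma 5 (Lifting).** Let $\mathcal V$ be a space of real functions of the input, of dimension at most $N$. Suppose that
> $$2^{m/2}\ge80\,qpd\,2^p\Lambda_0^3\,N^{3/2}G. \tag{8}$$
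> Then, for at least $9/10$ of the patterns $U$, every $g\in\mathcal V^q$ satisfies $\int S(g(x),y)\,d\nu_U\ge v-5\tau$.

**Proof.** *Truncation.* Take an Auerbach basis $(u_j)$ of $\mathcal V$ in $L^1(\mu)$. This means that $\|u_j\|_1=1$, and that every $f=\sum\alpha_ju_j$ has $|\alpha_j|\le\|f\|_1$. Let $\chi$ be the indicator of the event $\sum_j|u_j|\le NG\Lambda_0$. By Markov's inequality and the density bound,
$$\mu_{U,z}(\chi=0)\le\tau/\Delta\quad\text{for all }U,z.$$
Moreover, $\|\chi u_j\|_2^2\le NG\Lambda_0$.

*Degree reduction.* The conditional expectation of a function $f$ given the selected bits keeps the Fourier terms supported on those bits. Split it as $f^{\le}+f^{>}$, according to whether the degree is at most $m$.

A fixed set of more than $m$ bits is entirely selected with probability at most $2^{-m}$. So $\mathbb E_U\|f^>\|_2^2\le2^{-m}\|f\|_2^2$. Hence at least $9/10$ of the patterns satisfy
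$$\sum_j\|(\chi u_j)^>\|_2\le10N\sqrt{NG\Lambda_0}\;2^{-m/2}.$$
Fix such a pattern. By the Cauchy–Schwarz inequality, for all $f\in\mathcal V$ and $z\in Z$,
$$\big|\mathbb E_{\mu_{U,z}}(\chi f)^>\big|\le10N^{3/2}G\sqrt{\Lambda_0}\;2^{-m/2}\|f\|_1. \tag{9}$$

Now let $g\in\mathcal V^q$, and define
$$F(z)=\mathbb E_{\mu_{U,z}}[\chi g],\qquad P(z)=\mathbb E_{\mu_{U,z}}(\chi g)^{\le}.$$
By symmetrization [17] in each of the $p$ groups of selected bits, $P$ agrees on $Z$ with a polynomial of total degree at most $m$. The event $W_Ux=z$ depends only on the selected bits, so $F(z)-P(z)=\mathbb E_{\mu_{U,z}}(\chi g)^>$.

*Comparison of losses.* We may assume $\int S(g(x),y)\,d\nu_U\le\Delta$, since $v\le\Delta$. The uniform component of $\nu_U$ then gives $\mathbb E_\mu\Phi(g)\le2^p\Delta/\zeta$.

Let $E$ be the finite set of values of $g/(1+\Phi(g))$. By convexity, $\Phi\le2\Delta$ on $E$. If $\ell$ is linear with $|\ell|\le1$ on $E$, then $\ell\circ g\in\mathcal V$ and $\|\ell\circ g\|_1\le2^{p+1}\Delta/\zeta$. By (8) and (9),
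$$\|P(z)-F(z)\|_E\le\frac{\tau}{2(q+1)\Delta}\qquad\text{for all }z\in Z.$$
Lemma 1, Jensen's inequality and the bound on $\mu_{U,z}(\chi=0)$ give an affine map $J$ with
$$S(J(P(z)),y)\le S(F(z),y)+\tau\le\mathbb E_{\mu_{U,z}}S(g(x),y)+2\tau .$$
Integrate against $\nu$, whose mass is at most $3/2$, and apply Lemma 4 to $J\circ P$. ∎

#### A.2.6 Finalizing the proof

**Parameters.** Let $b=Ra$, and note that $b\le r(pq\Delta/\varepsilon)^{O(1)}$. Let $d$ be the largest even integer at most $B/p$, and set
$$m=\lfloor d/(400pb^2)\rfloor,\qquad N=12nG.$$
For any prescribed absolute constant $C\ge16000$, a large enough $c$ gives $\kappa\ge Cp^2b^2$. Since $B\ge\kappa^2$,
$$m\ge\frac B{1600p^2b^2}\ge\frac{10B}\kappa\ge10\max(\log n,\kappa).$$
We also have $d\ge2mb=2RT$ and $\log G\le p\log(d+1)+m/100$.

The logarithm of the right-hand side of (8) is therefore at most
$$\tfrac32\log n+\tfrac m{40}+O\big(p\log(bm)\big)\le0.175\,m+O\big(p\log(bm)\big).$$
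Since $m\ge Cp^2b^2$, this is less than $\frac m2\log2$ when $C$ is large. So (8) holds.

**Removing the dependence on the sample.** Draw $U$ uniformly, and independently draw an infinite sequence of inputs from $\mu$. The input marginal of $\rho_U$ has density at most $G$ with respect to $\mu$. Rejection sampling thus turns the sequence into $n$ independent inputs from $\rho_U$, using $nG$ proposals on average. With probability at least $9/10$, it uses only the first $\lfloor10nG\rfloor$.

Let $\mathcal V$ be spanned by the constants, the $n$ features, and the kernel sections at these first proposals. It has dimension at most $N$ and is independent of $U$. With probability at least $4/5$, we have both $\mathcal G_n\subseteq\mathcal V^q$ and the conclusion of Lemma 5. Hence, for some fixed $U$, with probability at least $4/5$ over the sample,
$$\int S(g(x),y)\,d\nu_U\ge v-5\tau\qquad\text{for all }g\in\mathcal G_n .$$

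**Comparison with a constant.** By the definition of the range, some constant $\theta$ has $\int S(\theta,y)\,d\nu_U\le v+\varepsilon/2+2\tau\Delta$. This exceeds $v-5\tau$ by at most $\varepsilon/2+7\tau\Delta\le\varepsilon$. Dividing by the mass of $\nu_U$, which is at least $1$, gives (4). ∎

### A.3 Failure after decoding (Proposition 4)

Let $\theta$ be an $\varepsilon$-optimal constant. Write $u(x)=\nabla\Omega^*(g(x))$ and $u_0=\nabla\Omega^*(\theta)$ for the projections. A convex $\beta$-smooth function $f$ satisfies
$$\tfrac12f(a)+\tfrac12f(b)-f\big(\tfrac{a+b}2\big)\ge\frac{\|\nabla f(a)-\nabla f(b)\|_2^2}{8\beta}.$$
Since $(g+\theta)/2\in\mathcal G_n$, (4) gives $\mathbb E\|u(X)-u_0\|_2^2\le16\beta\varepsilon$. By Markov's inequality, $\|u(X)-u_0\|_2\le0.15$ with probability at least $0.99$.

The risk of constant models is $\beta$-smooth, and its gradient at $\theta$ is $u_0-\mathbb E\varphi(Y)$. Hence $\|u_0-\mathbb E\varphi(Y)\|_2\le\sqrt{2\beta\varepsilon}<0.005$.

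Let $y$ be the majority label, so that $\|\mathbb E\varphi(Y)-\varphi(y)\|_\infty\le1/3+\varepsilon$. Then $\|u(X)-\varphi(y)\|_\infty<1/2$ with probability at least $0.99$. Decoding calibrated for the Hamming loss returns the nearest vertex, which is $y$ on this event. The error is thus at least $1/3-\varepsilon-0.01\ge0.3$. ∎

### A.4 Efficient projection sets (Proposition 5)

Suppose that $S$ is efficient. By Proposition 3, there are maps $A_r$ satisfying (3) on each radius $r$, with a common $\Lambda$.

By (1), $S\ge S_{\mathcal M}\ge S_{\rm SP}-p/2$. Since $\mathcal M$ is full-dimensional, $\max_yS_{\rm SP}(\cdot,y)$ is a norm. So the maps $A_r$ are uniformly bounded on $[-1,1]^p$, and a subsequence converges to an affine map satisfying (3) on all of $\mathbb R^p$. Let $A_0$ be its linear part. The lower bound in (3) shows that $A_0$ is injective, hence surjective.

Let $\mathcal N_y'\subseteq\mathcal N_y$ be the normal cone of $\mathcal D_y$ at $\varphi(y)$. For $z\in\mathcal N_y$, the upper bound in (3) keeps $S(\cdot,y)$ bounded along a ray of direction $A_0z$. By (1), $A_0z\in\mathcal N'_y$. Hence the closed cones $\mathcal N_y'$ cover $\mathbb R^p$.

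The interior of $\mathcal N_y$ contains $\sigma_y$ and meets no other $\mathcal N_{y'}$. It follows that $\mathcal N'_y=\mathcal N_y$. Taking polars gives $\mathcal D_y\subseteq\varphi(y)+\mathcal T_y$.

Conversely, if $\mathcal M\subseteq\mathcal D_y\subseteq\mathcal C_y$, then $S_{\mathcal M}\le S\le S_{\tan}$ and the proof of (2) applies to $S$. The last claim follows from $\bigcap_y(\varphi(y)+\mathcal T_y)=\mathcal M$. ∎

### A.5 Size bounds (Propositions 6, 7 and 8)

> **Lemma 6 (From losses to factorizations).** Suppose that $S$ has LP size at most $s$ with gap $\Delta\le\Lambda$, and satisfies (3) on radius $r$. Fix $y$ and points $z_j\in\mathcal N_y$ with $\|z_j\|_\infty\le r$. Then the matrix
> $$\big(2\Lambda^3+\langle z_j,\varphi(y)-\varphi(y')\rangle\big)_{j,y'}$$
> has nonnegative rank at most $s+2p+1$.

**Proof.** Take $Q$ for the label $y$ and the level $t=\Lambda$. Let $Q'=\{z:\|z\|_\infty\le r,\ A(z)\in Q\}$, so that $\operatorname{xc}(Q')\le s+2p$. By the upper bound in (3), $Q'$ contains every $z_j$. By the lower bound, $S_{\rm SP}(\cdot,y)\le\Lambda(\Delta\Lambda+\Lambda)\le2\Lambda^3$ on $Q'$. Apply (Y). ∎

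For images of spectrahedra of order $s$, the same proof bounds the positive semidefinite (psd) rank, by the semidefinite version of (Y) [27].

**Proof of Proposition 6.** The upper bound follows from (2), (M) and $\operatorname{xc}(\mathcal C_y)\le\operatorname{xc}(\mathcal T_y)+2p$.

Let $S$ be efficient, with LP size at most $s$. It satisfies (3) on all radii with a common $\Lambda$, which we may take larger than the gap. Fix $y$, and let $z_j\in[-1,1]^p$ be finitely many generators of $\mathcal N_y$. Apply Lemma 6 to the points $rz_j$, divide the matrix by $r$, and let $r\to\infty$.

Matrices of bounded nonnegative rank form a closed set. Hence $\langle z_j,\varphi(y)-\varphi(y')\rangle=\langle a_j,b_{y'}\rangle$ for nonnegative vectors $a_j,b_{y'}$ of length $s+2p+1$. It follows that
$$\mathcal T_y=\{u:\ \exists\, b\ge0,\ \ -\langle z_j,u\rangle=\langle a_j,b\rangle\ \text{for all }j\}.$$
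Indeed, the right-hand side is a convex cone that contains the generators of $\mathcal T_y$ and lies in the polar of $\mathcal N_y$. Thus $\operatorname{xc}(\mathcal T_y)\le s+2p+1$. ∎

**Proof of Proposition 7.** Take $\Lambda$ from Proposition 3 and $r=\lceil\Lambda^4\rceil$. It suffices to show that (3) fails, so suppose that it holds.

For $a\in\{0,1\}^{k-1}$, define $z_a$ by
$$\langle z_a,\varphi(y)\rangle=-2\Lambda^3\Big(\sum_{i<k}a_iy_i-y_k\Big)^2 .$$
Then $z_a\in\mathcal N_{\mathbf 0}$ and $\|z_a\|_\infty\le4\Lambda^3\le r$. On the columns $y'=(b,1)$, the matrix of Lemma 6 is a positive multiple of $1+(\langle a,b\rangle-1)^2$.

By [25], a nonnegative matrix equal to $2$ when $\langle a,b\rangle=0$ and to $1$ when $\langle a,b\rangle=1$ has nonnegative rank $2^{\Omega(k)}$. For small $c_1$, this contradicts Lemma 6.

For the semidefinite statement, fix an odd $m\ge3$ and let $f(b)=(\sum_ib_i-m/2)^2-1/4$ on $\{0,1\}^m$. We use two results.

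- The sum-of-squares degree of $f$ is at least $m+1$ (Grigoriev; see [26, Theorem 1.12]).
- If $f'\ge0$ on $\{0,1\}^m$ has sum-of-squares degree at least $m+1$, the matrix $(f'(b_I))$, indexed by $m$-subsets $I$ and by $b\in\{0,1\}^{k-1}$, has psd rank $\Omega_{f'}\big((k/\log k)^{(m-1)/4}\big)$ [26, Theorem 1.8].

Sums of squares of bounded degree on the cube form a closed cone. So the second result applies to $f'=f+\eta$ for some $\eta=\eta(m)>0$. Define $z_I\in\mathcal N_{\mathbf 0}$ by
$$\langle z_I,\varphi(y)\rangle=-\frac{2\Lambda^3}\eta\Big(\sum_{i\in I}y_i-\frac{m-1}2y_k\Big)\Big(\sum_{i\in I}y_i-\frac{m+1}2y_k\Big).$$
For large $k$ we have $\|z_I\|_\infty\le r$. On the columns $(b,1)$, the matrix of Lemma 6 is a positive multiple of $f(b_I)+\eta$. Choosing $m>4j+1$ gives a contradiction for large $k$. ∎

**Proof of Proposition 8.** Take $\Lambda\ge\Delta$ from Proposition 3 and $r=\lceil300p\Lambda^2\rceil$. Again, suppose that (3) holds. Translating $\psi$ and $\Omega$ together leaves $S$ unchanged, so assume $\psi(\emptyset)=0$. Write
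$$F(z)=h_{\mathcal C}(A(z)),\qquad a_y(z)=\langle A(z),\psi(y)\rangle=a_y(0)+\langle w_y,z\rangle .$$
Since $0\le\Omega\le\Delta$, the loss $S(A(z),y)$ is within $\Delta$ of $F(z)-a_y(z)$. By (3),
$$0\le F(z)-a_y(z)\le2\Lambda\qquad\text{for }z\in\mathcal N_y,\ \|z\|_\infty\le r. \tag{10}$$
Applying (10) at $0$ and at $rz$, we get $|a_y(0)|\le2\Lambda$ and
$$|\langle w_y-w_{y'},z\rangle|\le\eta:=4\Lambda/r\qquad\text{for }z\in\mathcal N_y\cap\mathcal N_{y'},\ \|z\|_\infty\le1.$$

Let $\mathbf 1_e$ be the indicator vector of an edge $e$, and let $\alpha_e=w_{\{e\}}(e)$. We use the last inequality three times.

- If $e\notin y$, then $-\mathbf 1_e\in\mathcal N_y\cap\mathcal N_\emptyset$, so $|w_y(e)|\le\eta$.
- If $e\in y$, then $\mathbf 1_e\in\mathcal N_y\cap\mathcal N_{\{e\}}$, so $|w_y(e)-\alpha_e|\le\eta$.
- If $e$ and $e'$ are adjacent, then $\mathbf 1_e+\mathbf 1_{e'}\in\mathcal N_{\{e\}}\cap\mathcal N_{\{e'\}}$, so $|\alpha_e-\alpha_{e'}|\le3\eta$.

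Fix an edge $e_0$ and let $\alpha=\alpha_{e_0}$. The line graph of $K_k$ has diameter $2$, so $\|w_y-\alpha\varphi(y)\|_\infty\le7\eta$ for all $y$. Together with (10), this gives
$$|F(rz)-\alpha r\,h_{\mathcal M}(z)|\le4\Lambda+7\eta pr\le32p\Lambda\qquad\text{for }\|z\|_\infty\le1 .$$

The lower bound in (3), at $(r\mathbf 1_{e_0},\emptyset)$, gives $F(r\mathbf 1_{e_0})\ge r/\Lambda-2\Lambda$. Hence $\alpha r\ge r/\Lambda-34p\Lambda\ge256p\Lambda$. Therefore $F(rz)/(\alpha r)$ is within $1/8$ of $h_{\mathcal M}(z)$ on $[-1,1]^p$.

Let $Q=\{(z,t):\|z\|_\infty\le1,\ F(rz)\le\alpha rt\}$. By (M), $\operatorname{xc}(Q)\le\operatorname{xc}(\mathcal C)+2p+1$. For an odd set $O$ of nodes, let $z_O$ indicate the edges inside $O$. Then $h_{\mathcal M}(z_O)=(|O|-1)/2$, so $Q$ contains the point $\big(z_O,\ (|O|-1)/2+1/8\big)$. For every matching $y$, the inequality $\langle z,\varphi(y)\rangle\le t+1/8$ is valid on $Q$. The corresponding slacks are
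$$\frac{|O|-1}2+\frac14-\langle z_O,\varphi(y)\rangle .$$
By Braun and Pokutta [24, Theorems 2.8 and 3.1, with parameter $1/2$], this matrix has nonnegative rank $2^{\Omega(k)}$. For small $c_1$, this contradicts (Y). So (3) fails, and Proposition 3 gives (5). ∎
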